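# Memory thresholds for efficient transfer learning of a Gaussian linear regression from datasets with changing covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression model is learned from a sequence of studies, each of which measures the response and a subset of $p$ covariates on $n$ samples. We determine how much must be handed from one study to the next to come within a fixed factor $1+\epsilon$ of the Cramér–Rao bound of the pooled data. The data are jointly Gaussian with a common, well-conditioned covariance matrix. The covariate sets are i.i.d., independent of the data, and contain each pair of covariates with probability bounded away from zero. The number of studies exceeds $1+p/n$ by a squared logarithmic factor.

Up to logarithmic factors, $p+p^2/n$ bits suffice if the covariate sets are announced in advance. Without such notice, $p$ bits suffice once $n$ exceeds a large multiple of $p$. For small $\epsilon$, large $p$ and covariates that are measured independently with a common probability, both amounts are also necessary. In that setting, if there is no notice and $n$ is at most a small multiple of $p$, order $p^2$ bits are necessary. For randomly oriented covariance matrices, delocalized coefficients, $n=o(p)$ and no notice, we also find the exact optimal risk when the memory lies well between $p^2/n$ and $p^2$.

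## 1 Introduction

Data on a regression relationship often accumulate over many studies, and one would like to update the fitted model without returning to earlier records. Recursive least squares and renewable estimation (Luo and Song, 2020) do so by handing on a $p\times p$ information matrix. Van Wieringen and Binder (2020) argue that such covariance information loses its usefulness when the covariates change between studies. They hand on only the coefficient estimate, which becomes the target of a ridge penalty. Their theory keeps the covariates fixed, as do later analyses of penalized updating (Li, Wu and Braverman, 2025; Karpel et al., 2026). With fixed covariates and i.i.d. data, two vectors already give asymptotic efficiency (Polyak and Juditsky, 1992). This leaves open the question that motivates their proposal: when the covariates change, can one do without covariance information and still match an analysis of the pooled data?

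Several lines of work bear on it. Kundu, Tang and Chatterjee (2019) combine studies with different covariates, and Risebrow and Berrett (2026) give minimax rates for missing covariates. Neither restricts memory. Sportisse et al. (2020) use the moment correction of Loh and Wainwright (2012) in an averaged gradient method. It reaches the parametric rate with two vectors, but is not shown to be efficient. Memory lower bounds are known for noiseless regression (Sharan, Sidford and Valiant, 2019; OpenAI, 2026), for exact reproduction of cumulative ridge regression (Jenkinson Alvarez, 2026), and for testing with data missing not at random (arXiv:2612.42591). To our knowledge, no earlier work determines the memory that efficiency requires when covariates change from study to study.

Here that amount is found for the Gaussian linear model, up to logarithmic factors. It depends on the study size and on whether a study's covariate set is known before its data arrive. We first construct a relay of vectors that attains the pooled bound. We then prove lower bounds for arbitrary updating rules, including an exact value for the risk without notice. Together these give the memory thresholds. Finally, the bounds are compared with existing updating rules and with the pooled analysis. All proofs are in the Supplementary Material below.

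## 2 Methods

### 2.1 Model and memory structure

Let $Z=(Y,X_1,\dots,X_p)^\top\sim\mathcal N(0,\Gamma)$, with the response as coordinate $0$. Vectors of length $p$ and $p\times p$ matrices are padded with zeros in that coordinate, and $P$ is the padded identity. Write $\Sigma=P\Gamma P$ for the covariance matrix of the covariates; its inverse is taken on the covariate block. The regression parameter is $\beta=\Sigma^{-1}P\Gamma e_0$. Put $\alpha=e_0-\beta$, so that $\alpha^\top Z$ is the regression error.

Study $t=1,\dots,T$ has a covariate set $S_t$ and observes $D_tZ_{t1},\dots,D_tZ_{tn}$. Here $D_t=D_{S_t}$ is the coordinate projection onto $\{0\}\cup S_t$. The total sample size is $N=nT\ge3$.

> **A1.overlap.** The $Z_{ti}$ are independent $\mathcal N(0,\Gamma)$ vectors, and the eigenvalues of $\Gamma$ lie in $[1/K,K]$. The sets $S_t$ are i.i.d. and independent of the $Z_{ti}$, with $\mathbb P(j,k\in S_t)\ge\rho>0$ for all $j,k$.

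A *procedure with memory $M$* keeps a state $W_t\in\{0,1\}^M$, computed from $W_{t-1}$, $S_t$ and the observations of study $t$. Its estimate $\hat\beta$ is computed from $W_T$. These maps are arbitrary measurable functions, which may depend on $t$ and on a common random seed. Computation within a study is not restricted. A procedure has *notice* if its maps may also depend on the whole sequence $S_1,\dots,S_T$, as when measurement plans are registered beforehand.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. The map $U\mapsto AUA'^\top$ is denoted by $A\otimes A'$. Let $R_S$ be the inverse of the block of $\Gamma$ on $\{0\}\cup S$, padded with zeros, and put
$$J=\mathbb E\,R_S,\qquad \mathcal J=\mathbb E\,(R_S\otimes R_S).$$
Since $D_S/K\preceq R_S\preceq KD_S$, the spectrum of $\mathcal J$ lies in $[\rho/K^2,K^2]$.

In a symmetric direction $E$, the Fisher information of one sample is $\frac12\langle E,\mathcal JE\rangle$ and the derivative of $\beta$ is $\Sigma^{-1}PE\alpha$. The Cramér–Rao bound for $\beta$ from the pooled data is therefore $\Omega/N$, where
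$$w^\top\Omega w=2\langle U_w,\mathcal J^{-1}U_w\rangle,\qquad U_w=\tfrac12(\Sigma^{-1}w\alpha^\top+\alpha w^\top\Sigma^{-1}).\tag{1}$$
This is our benchmark. Note that $w^\top\Omega w\ge K^{-4}|w|^2$.

### 2.2 Updating by a relay of vectors

Let $\hat\Gamma_t=n^{-1}\sum_iZ_{ti}Z_{ti}^\top$ and $\mathcal A_S=\mathcal J^{-1}(R_S\otimes R_S)$. Given a preliminary estimate $G$ of $\Gamma$, the classical one-step estimator from $B$ studies is
$$G+B^{-1}\sum\nolimits_t\mathcal A_{S_t}(\hat\Gamma_t-G).$$
To estimate $\beta$, only its product with one vector close to $\alpha$ is needed. Moreover, $\mathcal A_S$ can be approximated by a bounded number of terms $A\otimes A'$, in which $A$ and $A'$ are short products of $\Gamma$ and coordinate projections. Study $t$ thus contributes a few vectors of the form
$$A\,(\hat\Gamma_t-G)\,A'^\top\alpha .$$

The relay evaluates this product from right to left as the studies arrive. Earlier studies supply the multiplications by $\Gamma$ in $A'$, study $t$ applies its own sample covariance, and later studies supply $G$ and the multiplications in $A$. Every study serves in all three roles. The factors of each product are independent, so approximation errors add variance but no bias.

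**Theorem 1** (Pooled efficiency of the relay). *Assume A1.overlap and let $\epsilon>0$. There are constants $C_1,C_2$, depending only on $(\epsilon,K,\rho)$, with the following property. If $T\ge C_1(1+p/n)\log^2N$, then there is a procedure, not depending on $\Gamma$ or on the law of the sets, such that*
$$\mathbb E\,(\hat\beta-\beta)(\hat\beta-\beta)^\top\preceq(1+\epsilon)\,\Omega/N .$$
*If there is notice, or if $n\ge C_1p$, its memory is at most $C_2\,p\,(p/n+\log N)\log N$. Otherwise it is at most $C_2\,p^2\log^2N$.*

The bound holds for every linear contrast of $\beta$, and no study needs to measure all covariates. Notice is used only $O(p/n+\log N)$ studies ahead. It is needed because $A'$ depends on $S_t$ and must be applied before the data of study $t$ are gone. A large study can apply that part of $A'$ itself, by sample splitting.

### 2.3 Updating with too little memory

A sparse or otherwise structured covariance matrix is cheap to store, so lower bounds must concern unstructured ones. We fix the eigenvalues and draw the eigenvectors at random.

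> **A2.generic.** Each study measures each covariate independently with a fixed probability $q\in(0,1)$. The matrix $\Gamma_O$ has covariate block $\Sigma_O=O\Lambda O^\top$, regression parameter $\beta_0$ and error variance $\sigma^2$. Here $O$ is Haar distributed on $SO(p)$ and $\Lambda=\operatorname{diag}(\lambda_j)$ has trace $p$. For a constant $K_0$, all $\lambda_j$ and $\sigma^2$ lie in $[1/K_0,K_0]$, and $\max_j|\beta_{0j}|\le K_0/\sqrt p$. Limits are taken as $p\to\infty$, with a radius $r\to0$ such that $Nr^2/p\to\infty$.

The data follow A1.overlap for some $\Gamma$ in $\mathcal B_O=\{\Gamma:\|\Gamma-\Gamma_O\|\le r\}$, with $\rho=q^2$ and a constant $K$ determined by $K_0$. A procedure may depend on all the quantities in A2.generic except $O$. Its normalized local risk is
$$\mathcal R=\frac Np\,\mathbb E_O\sup_{\Gamma\in\mathcal B_O}\mathbb E_\Gamma\,(\hat\beta-\beta)^\top\Sigma\,(\hat\beta-\beta).$$
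Define $\omega$, $\zeta>0$, $\nu$ and $\Phi$ by
$$\omega=\frac{1-q}q,\qquad \frac1p\sum_j\frac{\lambda_j}{\lambda_j+\zeta}=q,\qquad \nu=\frac1p\sum_j\frac1{\lambda_j},\qquad \Phi(x,y)=(\sigma^2+x|\beta_0|^2)(1+y\nu).$$
By Jensen's inequality $\zeta\le\omega$, with equality only if $\Lambda=I$.

**Proposition 1** (The pooled bound). *Under A2.generic, $\mathbb E_O\sup_{\mathcal B_O}p^{-1}\operatorname{tr}(\Sigma\Omega)\le\Phi(\zeta,\zeta)+o(1)$.*

The two factors of $\Phi$ deteriorate at different memory sizes.

**Theorem 2** (Loss below $p^2/n$ bits). *Assume A2.generic with $\beta_0=0$, $n=o(p)$ and $M=o(p^2/n)$. Then every procedure, even with notice, has $\mathcal R\ge\sigma^2(1+\omega\nu)-o(1)$.*

**Theorem 3** (Exact risk without notice). *Assume A2.generic with $n=o(p)$ and $M=o(p^2)$. Then every procedure without notice has*
$$\mathcal R\ge\Phi(\omega,\zeta)-o(1).$$
*If in addition $M/[p(p/n+\log N)\log N]\to\infty$ and $N/(p\log^2N)\to\infty$, then some procedure without notice has $\mathcal R\le\Phi(\omega,\zeta)+o(1)$.*

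In the range where Theorem 3 is exact, Theorem 1 attains the pooled bound with notice. Knowing which covariates will be measured next therefore lowers the optimal risk, although the sets carry no information on $\Gamma$.

### 2.4 Choice of the memory size

Call a procedure *$\epsilon$-efficient* if
$$\mathbb E(\hat\beta-\beta)^\top\Sigma(\hat\beta-\beta)\le(1+\epsilon)\operatorname{tr}(\Sigma\Omega)/N$$
for all $\Gamma$ with eigenvalues in $[1/K,K]$.

**Theorem 4** (Memory thresholds). *Assume A1.overlap with $K>1$, and let each covariate be measured independently with probability $q\in(0,1)$. For every sufficiently small $\epsilon>0$ there are $c,C>0$, depending only on $(\epsilon,K,q)$, such that the following holds for $p\ge C$ and $T\ge C(1+p/n)\log^2N$. The least memory of an $\epsilon$-efficient procedure lies between $cM_*$ and $CM_*\log^2N$, where*
$$M_*=\begin{cases}p+p^2/n&\text{with notice},\\ p^2&\text{without notice, if } n\le cp,\\ p&\text{without notice, if } n\ge Cp.\end{cases}$$

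With notice, the required memory falls gradually as the studies grow. Without notice it stays at the size of a covariance matrix until $n$ is of order $p$, and then drops to the size of a coefficient vector.

## 3 Comparisons

### 3.1 Updated ridge and debiased gradient estimators

The updated ridge estimator and the method of Sportisse et al. (2020) hand on a bounded number of vectors. Stored with $O(\log N)$ bits per entry, they fall under both lower bounds when $n\log N=o(p)$. This remains so for a bounded number of targets, for covariate-specific penalties, and for any tuning rule that uses only the current study and the stored state. The constrained cross-validation of van Wieringen and Binder (2020) revisits earlier data, which then count as memory.

For large studies, Theorem 1 supports their premise. Nearly linear memory is enough, even though the covariates change.

### 3.2 Pooled analysis

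Take $q=0.8$ and $\sigma^2=1$. Let a tenth of the eigenvalues equal $9.55$ and the rest $0.05$. Then $\omega=0.25$, $\zeta\approx0.0143$ and $\nu\approx18.0$. The limiting constants, rounded, are as follows.

| Signal | Pooled bound | Restricted procedures, $n=o(p)$ |
|---|---|---|
| $\beta_0=0$ | at most $1.26$ | at least $5.50$ if $M=o(p^2/n)$ |
| $\lvert\beta_0\rvert^2=4$ | at most $1.33$ | at least $2.51$ if $M=o(p^2)$ and there is no notice |

Both ratios can be arbitrarily large. Let a fraction $f<q$ of the eigenvalues be large and let the rest equal $\lambda$. The equation for $\zeta$ gives $\zeta\le\lambda(1-q)/(q-f)$. As $\lambda\downarrow0$, $\zeta\nu$ stays bounded while $\omega\nu$ diverges. Also $\Phi(\omega,\zeta)/\Phi(\zeta,\zeta)$ tends to $1+\omega|\beta_0|^2/\sigma^2$.

## 4 Conclusion

In the Gaussian model, the need for covariance information under changing covariates depends on how the studies are run. Large studies do not need it. Small studies need about $p/n$ vectors if their covariate sets are announced, and in general about $p$ vectors if they are not.

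The constants in Theorem 1 are large, and we make no claim about the relay's performance at practical sample sizes. The logarithmic factors in Theorem 4 remain open, as does the exact risk without notice when $n/p$ has a positive finite limit. Logistic models and covariate distributions that differ between studies are not covered.

## Supplementary Material I: proof of Theorem 1

Constants $C$ depend only on $(K,\rho)$. Constants $C_\delta$ may also depend on a small accuracy parameter $\delta$. For a random linear map put
$$\|\mathcal A\|_{\rm s}=\sup_{|U|=1}(\mathbb E|\mathcal AU|^2)^{1/2}.$$
This norm is submultiplicative over independent factors. We use the Gaussian identities
$$\operatorname{Var}(Z^\top UZ)=2\operatorname{tr}(U\Gamma U\Gamma),\qquad \operatorname{Var}(y^\top Z\,u^\top Z)=(y^\top\Gamma y)(u^\top\Gamma u)+(y^\top\Gamma u)^2,\tag{2}$$
the first for symmetric $U$.

The procedure has three phases on disjoint sets of studies. The first and last use at most $\delta T$ studies each. Steps 2–4 describe the middle phase. Evaluating a matrix polynomial with independent estimates of its factors is a device of Agarwal, Bullins and Hazan (2017). The sample splitting in Step 4 is in the spirit of Schick (1986).

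**Step 1: multiplying by an estimate of $\Gamma$ without storing it.** A *round* consists of $B=\lceil C_0(p/n+\log N)\rceil$ consecutive studies, with $C_0$ chosen below. Define the round's matrix $G$ entrywise: $G_{jk}$ is the average of $(\hat\Gamma_t)_{jk}$ over the first $\lceil\rho B/2\rceil$ studies of the round that observe both $j$ and $k$.

The weights of a study depend only on the sets seen so far in the round. If these sets are stored, $Gx$ can be accumulated study by study for any stored vector $x$.

If some pair is observed too rarely in some round, the procedure aborts and returns $0$. By Chernoff's bound this has probability at most $T(p+1)^2e^{-\rho B/8}\le N^{-2}$ for large $C_0$. In the analysis we replace any lacking terms of the average by $\Gamma_{jk}$ and continue.

Given all the sets, the matrices $G$ of different rounds are then independent, symmetric and unbiased for $\Gamma$. The squared weights of each entry sum to at most $2/(\rho B)$. So (2) gives, conditionally on the sets,
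$$\mathbb E\langle G-\Gamma,U\rangle^2\le\frac{C|U|^2}{nB}\quad\text{for all }U.\tag{3}$$
In particular, left or right multiplication by $G-\Gamma$ has $\|\cdot\|_{\rm s}\le C\eta$, where $\eta^2=p/(nB)\le1/C_0$.

**Step 2: approximating $\mathcal A_S$.** Store the sets $S'_1,\dots,S'_{L_0}$ of the first $L_0$ studies of the phase. For polynomials $\phi$ and $\psi$ put
$$\tilde R_S=\psi(D_S\Gamma D_S)D_S,\qquad \tilde{\mathcal J}=\frac1{L_0}\sum_l\tilde R_{S'_l}\otimes\tilde R_{S'_l},\qquad \tilde{\mathcal A}_S=\phi(\tilde{\mathcal J})(\tilde R_S\otimes\tilde R_S).$$
First choose $\phi$ uniformly close to $1/x$ on $[\rho/K^2,K^2]$. If $\psi$ is within $\delta'\le1$ of $1/x$ on $[1/K,K]$, then
$$\|\tilde R_S-R_S\|\le\delta',\qquad\|\tilde{\mathcal J}\|\le C,\qquad\|\tilde{\mathcal J}-\mathcal J\|_{\rm s}\le C(\delta'+L_0^{-1/2}).$$
We have $\tilde{\mathcal J}^i-\mathcal J^i=\sum_{h<i}\tilde{\mathcal J}^{h}(\tilde{\mathcal J}-\mathcal J)\mathcal J^{i-1-h}$. Hence for small $\delta'$ and large $L_0$ the adjoints satisfy
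$$\|\tilde{\mathcal A}_S^*-\mathcal A_S^*\|_{\rm s}\le\delta\quad\text{for every }S.\tag{4}$$

Expanding the polynomials gives $\tilde{\mathcal A}_S=\sum_{l\le L}c_l\,A_l\otimes A'_l$. Each $A_l$ and $A'_l$ is a product of matrices $\Gamma$ and $D_{S'_h}$, followed by $(D_S\Gamma D_S)^iD_S$ for some $i\ge0$. It has at most $L$ factors in all. The numbers $L_0$, $L$ and $c_l$, and the form of these products, depend only on $(\delta,K,\rho)$.

**Step 3: the relay with notice.** Let $G_k$ be the matrix of round $k$. For a study $t$ in round $k$, obtain $\hat{\mathcal A}_t$ from $\tilde{\mathcal A}_{S_t}$ by two substitutions:

- in $A'_l$, replace the factors $\Gamma$ by distinct members of $G_{k-L},\dots,G_{k-1}$;
- in $A_l$, replace them by distinct members of $G_{k+2},\dots,G_{k+L+1}$.

In both cases, earlier rounds go to the factors that act earlier on a vector in $A_l(\cdot)A_l'^\top$. Define
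$$\Gamma^{(k)}=G_{k+1}+\frac1B\sum_{t\in\text{round }k}\hat{\mathcal A}_t(\hat\Gamma_t-G_{k+1}).$$
Let $\bar\Gamma$ be the average of $\Gamma^{(k)}$ over the rounds for which all required neighbours lie in the phase. For large $C_1$ these rounds contain at least $(1-3\delta)T$ studies. Only observed entries of $\hat\Gamma_t$ occur, because $A_l$ and $A'_l$ end in $D_t$.

For a stored vector $u$, the product $\bar\Gamma u$ can be computed in one pass. Each pair $(t,l)$ needs a bounded number of vectors during rounds $k-L,\dots,k+L+1$, after which its result joins a running total. So at most $C_\delta B$ vectors and sets are stored at any time.

Write $E_t=\hat\Gamma_t-\Gamma$ and $E'=G_{k+1}-\Gamma$. Then
$$\Gamma^{(k)}-\Gamma=\frac1B\sum_t\mathcal A_{S_t}E_t+\Delta_{1k}+\Delta_{2k},$$
where
$$\Delta_{1k}=\frac1B\sum_t(\tilde{\mathcal A}_{S_t}-\mathcal A_{S_t})E_t+\Big(I-\frac1B\sum_t\tilde{\mathcal A}_{S_t}\Big)E',\qquad \Delta_{2k}=\frac1B\sum_t(\hat{\mathcal A}_t-\tilde{\mathcal A}_{S_t})(E_t-E').$$

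Fix $U$ with $|U|=1$. We use three facts.

- Given the sets and the data outside rounds $k$ and $k+1$, all the operators are fixed, and the $E_t$ and $E'$ are independent and centred.
- The matrices $\mathcal A_{S_t}^*U$ are i.i.d. and bounded, with mean $U$.
- Replacing one factor at a time gives $\|\hat{\mathcal A}_t^*-\tilde{\mathcal A}_{S_t}^*\|_{\rm s}\le C_\delta\eta$.

Moving the operators onto $U$ and applying (2)–(4), we obtain
$$\mathbb E\langle\Delta_{1k},U\rangle^2\le\frac{C(\delta^2+1/B)}{nB},\qquad \mathbb E\langle\Delta_{2k},U\rangle^2\le\frac{C_\delta\eta^2}{nB}.\tag{5}$$
Given the sets, $(\Delta_{1k})_k$ is centred and $1$-dependent, and $(\Delta_{2k})_k$ is centred and $(2L+1)$-dependent. The variances of their sums are therefore at most $3$ and $4L+3$ times the sums of the variances.

The leading terms $\langle\mathcal A_{S_t}E_t,U\rangle$ are i.i.d. and centred. By (2) and $R_S\Gamma R_S=R_S$, their variance is $2\langle U^s,\mathcal J^{-1}U^s\rangle/n$, where $U^s$ is the symmetric part of $U$. Choosing $C_0$ large in terms of $\delta$ gives, for all $U$,
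$$\big(N\,\mathbb E\langle\bar\Gamma-\Gamma,U\rangle^2\big)^{1/2}\le\big(2\langle U^s,\mathcal J^{-1}U^s\rangle\big)^{1/2}+C\delta|U|.\tag{6}$$

**Step 4: the relay without notice.** In $A_l'^\top u$, the set $S_t$ enters only through the final multiplication by $(D_t\Gamma D_t)^iD_t$. Everything before that can be prepared without notice.

Suppose $n\ge C_1p$. Split study $t$ into $L+1$ folds of nearly equal sizes $n_f$, with sample covariances $\hat\Gamma_{tf}$, and write
$$\hat\Gamma_t-G_{k+1}=\sum_f\frac{n_f}n(\hat\Gamma_{tf}-G_{k+1}).$$
In the term of fold $f$, replace those final $i\le L$ factors $\Gamma$ by the sample covariances of $i$ other folds. Only their observed blocks are used.

This changes only $\Delta_{2k}$, which becomes a sum of $L+1$ terms of the same form. In term $f$ the operators are fixed once we also condition on the other folds of round $k$, and the matrices $\hat\Gamma_{tf}-\Gamma$ and $E'$ remain independent and centred. Multiplication by the error of a fold has $\|\cdot\|_{\rm s}\le C_\delta\sqrt{p/n}$. So (5) holds with $\eta^2=p/n\le1/C_1$, the dependence range is unchanged, and (6) follows for large $C_1$.

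If $n<C_1p$, store the data of the latest $(L+1)B$ studies and run Step 3 with that delay. This takes $O(nBp)=O(p^2\log N)$ numbers.

**Step 5: the first and last phases.** Put $i_0=\lceil K^2\log N\rceil$. Let $\bar G_0,\dots,\bar G_{i_0-1}$ be averages of $G$ over consecutive groups of $\lfloor\delta T/(Bi_0)\rfloor$ rounds. For large $C_1$, each group holds $m\ge\delta N/(2i_0)$ samples, (3) holds for $\bar G_i$ with $m$ in place of $nB$, and $p/m$ is as small as we wish.

Given $g\in\mathbb R^p$ and $y\in\{0,1\}$, iterate
$$x_0=0,\qquad x_{i+1}=x_i+K^{-1}\big[g+P\bar G_i(ye_0-x_i)\big].$$
The error $d_i=x_i-\Sigma^{-1}g-y\beta$ satisfies
$$d_{i+1}=(P-\Sigma/K)d_i+K^{-1}P(\bar G_i-\Gamma)(ye_0-x_i).$$
The last term is a martingale difference, and $\|P-\Sigma/K\|\le1-K^{-2}$. Hence
$$\mathbb E|d_{i+1}|^2\le(1-K^{-2})\,\mathbb E|d_i|^2+\frac{Cp}m\big(y^2+|g|^2+\mathbb E|d_i|^2\big),$$
so $\mathbb E|x_i|^2\le C(y^2+|g|^2)$ for all $i$. Unrolling the recursion and applying (3) to each martingale difference gives, for every unit vector $w$,
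$$\mathbb E(w^\top d_{i_0})^2\le C(y^2+|g|^2)/m.\tag{7}$$

The three phases are as follows.

1. Run the iteration with $(g,y)=(0,1)$. Its result $b$ has $\mathbb E|b-\beta|^2\le Cp/m$.
2. Compute $\hat g=P\bar\Gamma(e_0-b)=\Sigma(\beta-b)+P(\bar\Gamma-\Gamma)(e_0-b)$. By (6), $\mathbb E|\hat g|^2\le Cp/m$.
3. Run the iteration with $(g,y)=(\hat g,0)$, and return $\hat\beta=b+x_{i_0}$.

Then
$$\hat\beta-\beta=\Sigma^{-1}P(\bar\Gamma-\Gamma)\alpha+\Sigma^{-1}P(\bar\Gamma-\Gamma)(\beta-b)+d_{i_0}.$$
The phases use independent studies. By (6) and (7), the last two terms have mean square at most $Cp/m^2\le C_\delta/(C_1N)$ in every unit direction. For the first term apply (6) with $U=\Sigma^{-1}w\alpha^\top$. For large $C_1$ and $|w|=1$ this yields
$$\big(N\,\mathbb E[w^\top(\hat\beta-\beta)]^2\big)^{1/2}\le(w^\top\Omega w)^{1/2}+C\delta.$$

**Step 6: rounding.** Let the procedure also abort if $|b|$, or the absolute value of an observed entry, exceeds $N$. The total probability of an abort is $O(N^{-2})$, and the loss is then at most $|\beta|^2\le C$.

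Without an abort, every matrix used has norm $O(N^3)$. The outer phases chain $O(\log N)$ multiplications and store $O(1)$ vectors. The middle phase chains $O(1)$ multiplications and stores $O(B)$ vectors. Use $O(\log^2N)$ bits per number in the outer phases and $O(\log N)$ in the middle one, including for the delayed data of Step 4.

Then nothing overflows, and each phase returns its exact output, for the input it was given, to within $N^{-2}$. Such perturbations do not affect the bounds of Step 5. The memory is as stated. Since $w^\top\Omega w\ge K^{-4}$, a small enough $\delta$ proves the theorem. ∎

## Supplementary Material II: Proposition 1 and the upper bound in Theorem 3

From here on, constants depend on $(q,K_0)$. Put
$$F=\operatorname{diag}\big(0,(1_{j\in S}/q-1)_{j\le p}\big),\qquad \tilde D=I+F.$$
The covariate entries of $F$ are independent, with mean $0$ and variance $\omega$. Also $D_SF=\omega D_SP$.

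We use concentration of Haar measure (Meckes, 2019, Theorem 5.17). If $f$ is $L$-Lipschitz on $SO(p)$ in the Frobenius norm, then
$$\mathbb P(|f-\mathbb Ef|>s)\le2\exp(-cps^2/L^2)\tag{8}$$
for an absolute constant $c>0$. The map $O\mapsto\Sigma_O$ is $C$-Lipschitz. The law of $\Sigma_O$ is invariant under every orthogonal conjugation, and $\mathbb E\Sigma_O=P$.

The first limit below is an analogue, for coordinate sampling, of the formula of Dereziński et al. (2020) for expected random projections.

**Lemma 1.** *Under A2.generic, the suprema over $\Gamma\in\mathcal B_O$ of*
$$\|J-(\Gamma_O+\zeta P)^{-1}\|\qquad\text{and}\qquad\|\mathbb E_S\tilde D\Gamma\tilde D-\Gamma_O-\omega P\|$$
*tend to $0$ in mean.*

*Proof.* Both $J$ and $\mathbb E_S\tilde D\Gamma\tilde D$ are Lipschitz in $\Gamma$ in operator norm, so we may take $\Gamma=\Gamma_O$. The second norm then equals $\omega\max_j|\Sigma_{jj}-1|$, which tends to $0$ by (8).

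For the first, fix a covariate $j$. Put $z=e_j-R_{S\setminus j}\Gamma e_j$ and $\tau_j=z^\top\Gamma z$. Neither depends on whether $j\in S$. Block inversion gives $R_{S\cup j}=R_{S\setminus j}+zz^\top/\tau_j$. Hence row $j$ of $R_S$ is $1_{j\in S}\,z^\top/\tau_j$, and row $j$ of $I-\Gamma R_S$ is $1_{j\notin S}\,z^\top$. Row $0$ of $I-\Gamma R_S$ vanishes. Taking expectations,
$$I-\Gamma J=\omega\,\mathbb E_S\big[\operatorname{diag}(0,\tau_1,\dots,\tau_p)R_S\big].\tag{9}$$

We show that the $\tau_j$ with $j\in S$ are uniformly close to a common value. For such $j$,
$$1/\tau_j=(R_S)_{jj}=(\Sigma_{SS}^{-1})_{jj}+(\beta^S_j)^2/\sigma_S^2.$$
Here $\beta^S=\beta_{0,S}+\Sigma_{SS}^{-1}\Sigma_{SS^c}\beta_{0,S^c}$ and $\sigma_S^2\ge\sigma^2$ are the parameters of the regression on $X_S$.

For fixed $S$, the second summand of $\beta^S$ has Haar mean zero, as is seen by changing the signs of the covariates outside $S$. Its entries are $C$-Lipschitz in $O$. So (8) gives $\max_j|\beta_j^S|\to0$ in probability.

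The entry $(\Sigma_{SS}^{-1})_{jj}$ is also $C$-Lipschitz. Its mean is $m_k/k$, where $k=\#S$ and $m_k=\mathbb E\operatorname{tr}\Sigma_{SS}^{-1}$. Adding a covariate changes the padded inverse by a matrix of rank one and bounded norm, so $|m_{k+1}-m_k|\le C$. As $k/p\to q$ in probability, there is a deterministic $\tau=\tau_{(p)}\in[1/K,K]$ with $\mathbb E\max_{j\in S}|\tau_j-\tau|\to0$.

Now (9) gives $\mathbb E_O\|J-(\Gamma+\omega\tau P)^{-1}\|\to0$. Finally, $\operatorname{tr}(\Gamma J)=qp+1$, whereas block inversion gives
$$\operatorname{tr}\Gamma(\Gamma+xP)^{-1}=\sum\nolimits_j\frac{\lambda_j}{\lambda_j+x}+O(1)$$
for bounded $x\ge0$. The derivative of this sum in $x$ is at most $-cp$, so $\omega\tau-\zeta\to0$. ∎

Adding one covariate changes $\operatorname{tr}(V^\top R_SV)$ by $O(1)$ when $\|V\|\le C$. By the Efron–Stein inequality its variance over $S$ is $O(p)$. Hence, for $|u|\le C$,
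$$\mathbb E_S\big[\operatorname{tr}(V^\top R_SV)\;u^\top\tilde D\Gamma\tilde Du\big]=\operatorname{tr}(V^\top JV)\;\mathbb E_S[u^\top\tilde D\Gamma\tilde Du]+O(\sqrt p).\tag{10}$$

*Proof of Proposition 1.* We use the martingale proof of Harris's inequality. The matrix $R_S$ increases with $S$ in the Loewner order. When the indicators $1_{j\in S}$ are revealed one at a time, its martingale differences therefore have the form $(1_{j\in S}-q)B_j$ with $B_j\succeq0$. So
$$\mathcal J-J\otimes J=q(1-q)\sum\nolimits_j\mathbb E(B_j\otimes B_j)\succeq0.$$
Thus $\mathcal J^{-1}\preceq J^{-1}\otimes J^{-1}$. Summing (1) over $w=\Sigma^{1/2}e_j$ gives
$$\operatorname{tr}(\Sigma\Omega)\le(\alpha^\top J^{-1}\alpha)\operatorname{tr}(\Sigma^{-1}J^{-1})+|\Sigma^{-1/2}J^{-1}\alpha|^2.$$
The last term is bounded, and Lemma 1 evaluates the first as $p[\Phi(\zeta,\zeta)+o(1)]$. ∎

*Proof of the upper bound in Theorem 3.* Run the relay with
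$$\mathcal A_S=(J^{-1}R_S)\otimes\tilde D.$$
In Step 2, approximate $J^{-1}$ by $\phi(L_0^{-1}\sum_l\tilde R_{S'_l})$. The right factor $\tilde D$ contains no $\Gamma$ and vanishes outside $\{0\}\cup S$, so no notice is needed.

The identity $\mathbb E\mathcal A_S^*U=U$ no longer holds. This adds $C|\mathbb E\mathcal A_S^*U-U|^2/(nB)$ to the first bound in (5). For general $U$ the addition is at most $C|U|^2/(nB)$, which suffices for the remainder terms in Step 5.

For $U=y\alpha^\top$, column $k\ge1$ of $\mathbb E\mathcal A_S^*U-U$ is $-\beta_k\,\mathbb E[F_{kk}R_SJ^{-1}y]$, and column $0$ vanishes. Bessel's inequality gives
$$|\mathbb E\mathcal A_S^*U-U|^2\le C|y|^2\max_k\beta_k^2=o(|y|^2),$$
uniformly on $\mathcal B_O$.

It remains to sum the variances of the leading terms over $y=\Sigma^{-1/2}e_j$. By (2), $n$ times this sum equals the left side of (10), with $V=J^{-1}\Sigma^{-1/2}$ and $u=\alpha$, plus $O(1)$. By Lemma 1 that is $p[\Phi(\omega,\zeta)+o(1)]$. The hypotheses on $M$ and $N$ allow $\delta$ to tend to $0$ slowly. ∎

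## Supplementary Material III: the lower bounds in Theorems 2 and 3

We bound the Fisher information in the states and apply the van Trees inequality (Gill and Levit, 1995), as Barnes, Han and Özgür (2020) do under communication constraints. The main step splits a perturbation of $\Gamma$ into two parts. The first has an information that can be computed directly. The second points in a direction that depends on $O$, and a small memory retains almost none of it.

We use the following norm bound (Vershynin, 2018, Theorem 4.4.5). A $k\times l$ matrix with independent centred sub-Gaussian entries has norm at most $C(\sqrt k+\sqrt l+s)$ with probability at least $1-2e^{-s^2}$.

**Lemma 2** (What $M$ bits retain). *Let $\xi_{ti}$, for $t\le B$ and $i\le n\le p$, be independent standard Gaussian vectors in $\mathbb R^{p+1}$. Let $W$ be a function of them with at most $2^M$ values. Put*
$$Q_t=n^{-1/2}\sum\nolimits_i(\xi_{ti}\xi_{ti}^\top-I),\qquad \bar Q_t=\mathbb E[Q_t\mid W].$$
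*Then, for every unit vector $u$,*
$$\sum_t\mathbb E|\bar Q_tu|^2\le\sqrt{6pBM}+2B,\qquad \sum_t\mathbb E|\bar Q_t|^2\le C\Big(\frac{pM}n+B\Big).$$

*Proof.* Let $I_t$ be the mutual information, in nats, between $W$ and $(\xi_{ti})_i$. By independence, $\sum_tI_t\le M$.

For the first bound write $Q_tu=(u^\top Q_tu)u+\chi g$. Here $\chi^2=n^{-1}\sum_i(u^\top\xi_{ti})^2$, and $g$ is standard Gaussian on $u^\perp$ and independent of $\chi$. We have $\mathbb E(u^\top Q_tu)^2=2$ and $\mathbb E\chi^4\le3$.

Let $\mu=\mathbb E[g\mid W,\chi]$. A law with mean $\mu$ has relative entropy at least $|\mu|^2/2$ from the standard Gaussian, so
$$\mathbb E|\mu|^2\le2I(g;W\mid\chi)\le2I_t.$$
Also $\mathbb E\chi^4|\mu|^2\le\mathbb E\chi^4|g|^2\le3p$. By the Jensen and Cauchy–Schwarz inequalities,
$$\mathbb E|\bar Q_tu|^2\le2+\mathbb E\chi^2|\mu|^2\le2+\sqrt{6pI_t}.$$
Summing over $t$ gives the first bound.

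For the second, the event $\mathcal E=\{\|Q_t\|\le Cp/\sqrt n\}$ fails with probability at most $2e^{-p}$. So $Q'=\mathbb E[Q_t1_{\mathcal E}\mid W]$ satisfies $\|Q'\|\le Cp/\sqrt n$ and $\mathbb E|\bar Q_t-Q'|^2\le C$.

For symmetric $U$ with $\|U\|\le\sqrt n/4$, the chi-square moment generating function gives $\log\mathbb Ee^{\langle U,Q_t\rangle}\le2|U|^2$. Apply the Donsker–Varadhan inequality given $W$, with $U=sQ'$ and $s=cn/p\le1/4$. This gives
$$I_t\ge s\,\mathbb E\langle Q',\bar Q_t\rangle-2s^2\,\mathbb E|Q'|^2\ge\frac s4\,\mathbb E|Q'|^2-Cs,$$
where we used $\langle Q',\bar Q_t\rangle\ge\frac34|Q'|^2-|\bar Q_t-Q'|^2$. Hence $\mathbb E|\bar Q_t|^2\le C(pI_t/n+1)$, and we sum over $t$. ∎

We now prove both lower bounds. We may assume $M\ge1$. Choose $x$ and a block length $B$ as follows.

- *Case A* (Theorem 2): $x=\omega$ and $B=\lceil\sqrt{M/n}\rceil$.
- *Case B* (Theorem 3): $x=\zeta$ and $B=\lceil\sqrt M/n\rceil$.

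In both cases $nB=o(p)$, and the claim is $\mathcal R\ge\Phi(\omega,x)-o(1)$. We bound a Bayes risk, so the random seed may be fixed.

**Step 1: reduction to Fisher information.** Put
$$\alpha_0=e_0-\beta_0,\qquad a=\sigma^2e_0-\omega\beta_0,\qquad V=(\Sigma_O+xP)\Sigma_O^{-1/2}.$$
Consider the submodel
$$\Gamma=\Gamma_O+\theta a^\top+a\theta^\top,\qquad\theta\in\mathbb R^p.$$
Give the $\theta_j$ independent densities $h^{-1}\cos^2(\pi\theta_j/2h)$ on $[-h,h]$, where $h=r/(2|a|\sqrt p)$. Then $\Gamma\in\mathcal B_O$, and each density has Fisher information $\pi^2/h^2$.

Divide the studies into blocks of $B$, completing the last block with studies that the procedure ignores. Let $\mathbf W$ list the states at the ends of the blocks. Let $\mathbf s$ be $V^\top$ times the $\theta$-gradient of the log joint density of $(\theta,\mathbf W)$, given $O$ and the sets. This density is smooth in $\theta$ and vanishes on the boundary of the cube. Integration by parts gives
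$$\mathbb E\langle\Sigma_O^{1/2}(\hat\beta-\beta),\mathbf s\rangle=\mathbb E\operatorname{tr}\Big(\Sigma_O^{1/2}\frac{\partial\beta}{\partial\theta}V\Big)=p\,[\Phi(\omega,x)+o(1)].$$
For the last equality, note that $\partial\beta/\partial\theta$ equals $(a^\top\alpha)\Sigma^{-1}$ plus a bounded matrix of rank one, and that $a^\top\alpha=\sigma^2+\omega|\beta_0|^2+O(r)$.

The prior contributes $O(p^2/r^2)=o(Np)$ to $\mathbb E|\mathbf s|^2$. Given $(O,\theta)$ and the sets, $\mathbf W$ is a Markov chain, so the scores of the blocks are martingale differences. We show below that the contribution $\ell$ of each block satisfies
$$\mathbb E|\ell|^2\le nBp\,[\Phi(\omega,x)+o(1)],\tag{11}$$
uniformly in $\theta$ and in the block. Then $\mathbb E|\mathbf s|^2\le Np[\Phi(\omega,x)+o(1)]$. The Cauchy–Schwarz inequality and $\Sigma\succeq(1-Cr)\Sigma_O$ then give the claim.

**Step 2: splitting the score.** Fix $\theta$ and a block, and number its studies $1,\dots,B$. Let $W^-$ and $W$ be the states before and after it.

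For matrices $U_t$ and vectors $u_t$, define a vector $\ell[U_t,u_t]$ as follows. Its $k$th entry is the score of $W$, given $W^-$, $O$ and the sets, when the covariance of each study $t$ is perturbed in the direction
$$U_te_ku_t^\top+u_te_k^\top U_t^\top.$$
Thus $\ell=\ell[V,a]$. This expression is additive in each argument. It depends only on $D_tU_t$ and $D_tu_t$, because the other coordinates are not observed. For a matrix $A$ that does not depend on $t$, we have $\ell[U_tA,u_t]=A^\top\ell[U_t,u_t]$.

The score of a statistic is the conditional expectation of the score of the complete data. So (2) gives
$$\mathbb E|\ell[U_t,u_t]|^2\le n\sum_t\mathbb E\Big[\operatorname{tr}(U_t^\top\Gamma^{-1}U_t)\,u_t^\top\Gamma^{-1}u_t+|U_t^\top\Gamma^{-1}u_t|^2\Big].\tag{12}$$

Put $H=H_O=\Sigma_O-P$. The matrix $\Gamma-\Sigma_O$ has bounded rank and norm, so $|\Gamma-\Sigma_O|\le C$.

*Case A.* Let $U'_t=(\Gamma-\Sigma_O)\tilde D_t\Sigma_O^{-1/2}$, so that $|U'_t|\le C$. From $D_tF_t=\omega D_tP$ we get
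$$D_t\Gamma\tilde D_t\Sigma_O^{-1/2}=D_t\big(V+HF_t\Sigma_O^{-1/2}+U'_t\big).$$
Therefore
$$\ell=\ell[\Gamma\tilde D_t\Sigma_O^{-1/2},a]-\Sigma_O^{-1/2}\ell[HF_t,a]-\ell[U'_t,a].\tag{13A}$$

*Case B.* Let $u'_t=(\Gamma-\Gamma_O)\alpha_0-(\Gamma-\Sigma_O)F_t\beta_0$, so that $\mathbb E|u'_t|^2\le C(r^2+1/p)$. We have $D_t\Gamma R_{S_t}=D_t$ and
$$D_t\Gamma\tilde D_t\alpha_0=D_t(a-HF_t\beta_0+u'_t).$$
Therefore
$$\ell=\ell[\Gamma R_{S_t}V,\Gamma\tilde D_t\alpha_0]+V^\top\ell[P,HF_t\beta_0]-\ell[V,u'_t].\tag{13B}$$

In both cases (12) shows that the third term has mean square $o(nBp)$. The first term has mean square at most $nBp[\Phi(\omega,x)+o(1)]$. In Case A this follows from (12), Lemma 1 and $a^\top\Gamma^{-1}a=\sigma^2+O(r)$. In Case B it follows from (12), (10) and Lemma 1, which gives $\operatorname{tr}(V^\top JV)=p(1+\zeta\nu)+o(p)$ in mean.

To prove (11), it remains to show that the middle terms have mean square $o(nBp)$.

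**Step 3: a representation of the middle terms.** Write
$$Z_{ti}=Z'_{ti}+(2K)^{-1/2}\xi_{ti},$$
where $Z'_{ti}\sim\mathcal N(0,\Gamma-I/(2K))$ and $\xi_{ti}\sim\mathcal N(0,I)$ are independent. Any small perturbation of the covariance can be placed on the $\xi_{ti}$. Hence $\ell[U_t,u_t]$ is also the conditional expectation of $2K\sqrt n\sum_tU_t^\top Q_tu_t$.

Let $\mathcal K$ consist of $W^-$ and the $Z'_{ti}$, and in Case A also of all the sets. The *remaining randomness* of the block consists of the $\xi_{ti}$, and in Case B also of the block's sets. It is independent of $(O,\mathcal K)$. In Case B this is where the absence of notice is used.

Given $\mathcal K$ and the block's sets, $W$ is a function of the $\xi_{ti}$ that does not involve $O$. Form $\bar Q_t$ from this function as in Lemma 2. By Jensen's inequality, the middle term of (13A) or (13B) has mean square at most $Cn\,\mathbb E|\Psi(H_O)|^2$, where
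$$\Psi(H)=\sum_tF_tH\bar Q_ta\quad\text{(Case A)},\qquad \Psi(H)=\sum_tP\bar Q_tHF_t\beta_0\quad\text{(Case B)}.$$
For $O'\in SO(p)$, let $f_{\mathcal K}(O')$ be the $L^2$ norm of $\Psi(H_{O'})$ over the remaining randomness. Then $\mathbb E|\Psi(H_O)|^2=\mathbb Ef_{\mathcal K}(O)^2$.

**Step 4: replacing $O$ by an independent copy.** For $U_t$ and $u_t$ not depending on the $\xi_{ti}$, Jensen's inequality and (2) give
$$\mathbb E_\xi\Big|\sum_tU_t^\top\bar Q_tu_t\Big|^2\le2\sum_t|U_t|^2|u_t|^2.$$
For a fixed matrix $\Delta$, the $L^2$ norm of $\Psi(\Delta)$ is therefore at most $C\sqrt B\,|\Delta|$. In Case A this uses $|\Delta^\top F_t|\le C|\Delta|$. In Case B it uses $|P|^2=p$ and $\mathbb E_S|\Delta F_t\beta_0|^2\le C|\Delta|^2/p$. So $f_{\mathcal K}$ is $C\sqrt B$-Lipschitz for every value of $\mathcal K$.

The variable $\mathcal K$ holds limited information on $O$:
$$I(O;\mathcal K)\le M+I\big(O;(Z'_{ti})\big)\le M+CnBp.$$
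The last bound holds because the conditional law of each $Z'_{ti}$ has relative entropy at most $Cp$ from $\mathcal N(0,I)$.

Let $\bar f_{\mathcal K}$ be the Haar mean of $f_{\mathcal K}$. By (8),
$$\int\exp\{cp\,(f_{\mathcal K}(O')-\bar f_{\mathcal K})^2/B\}\,dO'\le2.$$
The Donsker–Varadhan inequality, used as in Russo and Zou (2016), now gives
$$\mathbb Ef_{\mathcal K}(O)^2\le2\,\mathbb E\!\int f_{\mathcal K}(O')^2\,dO'+\frac{CB}p\,(M+nBp).\tag{14}$$
The last term is $o(Bp)$, because $M=o(p^2)$ and $nB=o(p)$.

**Step 5: the Haar average.** Each entry of $\Psi$ is linear in $H$, and $H_{O'}$ has Haar mean zero. Applying (8) to each entry gives
$$\int|\Psi(H_{O'})|^2\,dO'\le\frac Cp\sum_{j,k\ge1}|\Psi(e_je_k^\top)|^2.$$
Let $\mathbf F$ be the $B\times p$ matrix with entries $\mathbf F_{tj}=(F_t)_{jj}$. Since $B\le p$ eventually, $\mathbb E\|\mathbf F\|^2\le Cp$.

In Case A, $\Psi(e_je_k^\top)=e_j\sum_t\mathbf F_{tj}(\bar Q_ta)_k$. The sum over $j,k$ is therefore at most $\|\mathbf F\|^2\sum_t|\bar Q_ta|^2$.

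In Case B, $\Psi(e_je_k^\top)=\beta_{0k}\sum_t\mathbf F_{tk}P\bar Q_te_j$. The sum is therefore at most $Cp^{-1}\|\mathbf F\|^2\sum_t|\bar Q_t|^2$.

Apply Lemma 2 conditionally on $\mathcal K$ and the sets. This yields
$$\frac1{Bp}\,\mathbb E\!\int f_{\mathcal K}^2\,dO'\le\frac Cp+\begin{cases}C\sqrt{M/(pB)}\le C(nM/p^2)^{1/4}&\text{in Case A},\\[2pt] CM/(nBp)\le C\sqrt M/p&\text{in Case B}.\end{cases}$$
Both bounds tend to $0$. With (14) this gives $\mathbb E|\Psi(H_O)|^2=o(Bp)$, which proves (11) and both lower bounds. ∎

## Supplementary Material IV: proof of Theorem 4

The upper bounds follow from Theorem 1 with $\rho=q^2$.

Every $\epsilon$-efficient procedure has $M\ge p$. To see this, take $\Sigma=P$, unit error variance, and $\beta$ uniform on a ball of small radius $c_0=c_0(K)$. The risk is $O(p/N)$, which is below $c_0^2/32$ when the constant $C$ of the theorem is large. So $|\hat\beta-\beta|\le c_0/4$ with probability at least $1/2$. Given the sets and the seed, $\hat\beta$ takes at most $2^M$ values. Comparing volumes gives $2^M4^{-p}\ge1/2$, and so $M\ge p$.

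For the remaining bounds, take $\sigma^2=1$ and let $\Lambda$ have entries $1\pm c_0$ in equal numbers, with one entry $1$ if $p$ is odd. Take either $\beta_0=0$ or $\beta_0=c_0p^{-1/2}(1,\dots,1)^\top$, and put $r=(p/N)^{1/4}$. The hypothesis on $T$ gives $N/p\to\infty$ as $p\to\infty$, so A2.generic holds. For small $c_0$ and large $p$, all matrices in $\mathcal B_O$ have eigenvalues in $[1/K,K]$.

By Proposition 1, an $\epsilon$-efficient procedure has
$$\mathcal R\le(1+\epsilon)\,\Phi(\zeta,\zeta)+o(1).$$
By strict concavity of $\lambda\mapsto\lambda/(\lambda+\omega)$, the difference $\omega-\zeta$ is bounded away from $0$.

Suppose that the lower bound with notice failed for every choice of constants. Then there would be a sequence of $\epsilon$-efficient procedures with $p\to\infty$ and $nM/p^2\to0$. Since $M\ge p$, also $n=o(p)$. For small $\epsilon$ this contradicts Theorem 2, applied with $\beta_0=0$.

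Likewise, failure of the bound $cp^2$ without notice would give a sequence with $p\to\infty$, $n=o(p)$ and $M=o(p^2)$. For small $\epsilon$ this contradicts Theorem 3, applied with the second choice of $\beta_0$. ∎
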